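# Ordering Value-Function Approximations for POMDPs with a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a partially observable Markov decision process (POMDP) is often replaced by a bound. Hauskrecht (2000) showed that the unobservable-MDP, exact, fast informed bound, QMDP and MDP value functions are ordered, from smallest to largest. We give a simpler, self-contained proof. The last four updates are the products $MB$, $MLB$, $MLBL$ and $LMLBL$ of three elementary mappings: a backup $B$, a maximization $M$ and a linear interpolation $L$. By Jensen's inequality, inserting an $L$ into such a product cannot lower its result on a convex function. This one observation orders the updates and the solutions for all horizons at once. The same inequality covers the unobservable MDP.

## 1. Introduction

A decision-maker who cannot see the state of a system can rarely afford to compute an optimal plan. Consider an engineer who schedules repairs from noisy sensor readings. Simulation shows how well a given schedule performs, but deciding whether to search for a better one requires a bound on the optimal value. Several bounds are available, and it is useful to know in advance which is tighter.

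Hauskrecht (2000) answered this question for four approximations, and named the resulting ordering of their solutions as a main contribution of his paper. His argument has two levels. At the level of updates, he derives a separate inequality for each neighboring pair of methods (his Theorem 9, Section 4.3 and Figure 15). At the level of solutions, he applies a comparison theorem for fixed points (his Theorem 6), which requires isotonicity and contraction properties of the individual methods.

We prove both levels together, and treat all pairs of methods by the same argument. The proof allows any bounded convex initial function, piecewise linear or not. The only outside result it uses is Banach's fixed-point theorem.

## 2. Partially Observable Markov Decision Processes

A POMDP has finite sets of states $S$, actions $A$ and observations $\Theta$, and a discount factor $0\le\gamma\le1$. The column vector $\rho_a$ holds the expected rewards $\rho(s,a)$. The nonnegative matrix $P_{a,o}$ has entries $P(s',o|s,a)$, and $P_a=\sum_o P_{a,o}$ is the stochastic matrix with entries $P(s'|s,a)$. A *belief* $b$ is a probability row vector over $S$, and $e_s$ is the belief concentrated on $s$.

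### 2.1 Value Functions and Convexity

A *value function* $V(b)$ is a bounded real function of the belief. A *Q-function* $Q(b,a)$ consists of one value function per action, and we apply all notions below to each action separately. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm.

To avoid normalizing constants, we extend every value function $f$ to all nonnegative row vectors by setting $f(cb)=cf(b)$ for $c\ge0$. This is a standard device (see, for example, Krishnamurthy, 2017). Then $f$ is convex exactly when

$$f\Big(\sum_j x_j\Big)\le\sum_j f(x_j) \tag{1}$$

for all finite families of nonnegative vectors $x_j$. Indeed, dividing by the total mass turns (1) into Jensen's inequality.

### 2.2 Elementary Mappings and Their Properties

**Definition 1** *The backup $B$ turns a value function into a Q-function, the maximization $M$ does the reverse, and the interpolation $L$ acts on either kind:*

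$$(BV)(b,a)=b\rho_a+\gamma\sum_{o\in\Theta}V(bP_{a,o}),$$

$$(MQ)(b)=\max_{a\in A}Q(b,a),\qquad (Lf)(b)=\sum_{s\in S}b(s)f(e_s).$$

*We write $U$ for the backup of the same POMDP with all observations merged into one:* $(UV)(b,a)=b\rho_a+\gamma V(bP_a)$.

Both sides of each formula scale with $b$, so the formulas hold for unnormalized vectors too. A mapping is *isotone* if it preserves $\le$.

**Theorem 1** *The mappings $B$, $U$, $M$ and $L$ are isotone and preserve convexity. Their Lipschitz constants are at most $\gamma$ for $B$ and $U$, and at most $1$ for $M$ and $L$.*

**Proof** The mapping $U$ is a special case of $B$. Nonnegative combinations and maxima preserve order, which gives isotonicity.

Linear functions satisfy (1), and (1) survives the substitution $x\mapsto xP_{a,o}$, nonnegative combinations and maxima. So $B$ and $M$ preserve convexity, and $Lf$ is always linear.

Averages and maxima do not increase distances. For $B$, each difference $|V(bP_{a,o})-V'(bP_{a,o})|$ is at most $\|V-V'\|$ times the mass of $bP_{a,o}$, and these masses sum to one. $\square$

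## 3. Value-Function Approximation Methods

Hauskrecht defines the approximate updates for a piecewise linear and convex function $V(x)=\max_{\alpha\in\Gamma}x\alpha$, where $\Gamma$ is a finite set of column vectors. We first read each definition as a product of elementary mappings, applied from right to left. This takes only the remark that every maximum over $\Gamma$ is a value of $V$.

### 3.1 Exact and Unobservable MDP Updates

The exact update and the update for the unobservable MDP (UMDP) are

$$(HV)(b)=\max_a\Big\{b\rho_a+\gamma\sum_o\max_{\alpha\in\Gamma}bP_{a,o}\alpha\Big\}=(MBV)(b),$$

$$(H_{UMDP}V)(b)=\max_a\Big\{b\rho_a+\gamma\max_{\alpha\in\Gamma}bP_a\alpha\Big\}=(MUV)(b).$$

### 3.2 Fast Informed Bound Method

The fast informed bound (Hauskrecht, 2000) uses the update

$$(H_{FIB}V)(b)=\max_a\sum_s b(s)\Big[\rho(s,a)+\gamma\sum_o\max_{\alpha\in\Gamma}\sum_{s'}P(s',o|s,a)\alpha(s')\Big].$$

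The bracket is $(BV)(e_s,a)$, so $H_{FIB}=MLB$.

### 3.3 Approximations with Fully Observable MDP

The QMDP update (Littman, Cassandra, & Kaelbling, 1995) and the MDP update are

$$(H_{QMDP}V)(b)=\max_a\sum_s b(s)q(s,a),\qquad (H_{MDP}V)(b)=\sum_s b(s)\max_a q(s,a),$$

where

$$q(s,a)=\rho(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{\alpha\in\Gamma}\alpha(s').$$

The sum over $s'$ equals $(LV)(e_sP_a)=\sum_o(LV)(e_sP_{a,o})$, so $q(s,a)=(BLV)(e_s,a)$. Thus $H_{QMDP}=MLBL$. Since $\max_a q(s,a)=(H_{QMDP}V)(e_s)$, we also have $H_{MDP}=LMLBL$.

Writing these updates without $\Gamma$ is not new. Equations 5 and 6 of Yu and Bertsekas (2004) are, in our notation, $MBL$ for QMDP and $MLB$ for the fast informed bound. The extra $L$ in our form of QMDP changes nothing, because $BLV$ is already linear. We keep it because each product is then obtained from the preceding one by an insertion.

### 3.4 Relations among the Methods

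From now on the five symbols denote the products. These are defined on all value functions and agree with the original rules wherever those apply. In particular, $MB$ is the usual Bellman mapping, since $V(bP_{a,o})$ is the probability of $o$ times the value of the updated belief. Its fixed point is the optimal value function $V^*$.

**Theorem 2** *For every convex value function $V$ and every $n\ge1$,*

$$H_{UMDP}^nV\le H^nV\le H_{FIB}^nV\le H_{QMDP}^nV\le H_{MDP}^nV.$$

*If $\gamma<1$, value iteration with each mapping converges from any initial value function to a unique fixed point, and*

$$V^*_{UMDP}\le V^*\le V^*_{FIB}\le V^*_{QMDP}\le V^*_{MDP}.$$

**Proof** Apply (1) to $b=\sum_s b(s)e_s$ and to $bP_a=\sum_o bP_{a,o}$. For convex $f$ this gives

$$f\le Lf,\qquad Uf\le Bf.$$

When a product of elementary mappings is applied to $V$, every intermediate function is convex and all the remaining factors are isotone. Hence inserting an $L$, or changing a $U$ to a $B$, cannot lower the result. Each of

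$$(MU)^n,\quad(MB)^n,\quad(MLB)^n,\quad(MLBL)^n,\quad(LMLBL)^n$$

arises from its predecessor by $n$ such changes. This proves the first chain.

Each update has exactly one factor $B$ or $U$, so for $\gamma<1$ it is a contraction of the complete space of bounded functions. By Banach's theorem, it has a unique fixed point, to which its iterates converge from any start. Taking $V=0$ and $n\to\infty$ gives the second chain. $\square$

The case $n=1$ contains Hauskrecht's Theorem 9 and his UMDP bound. The rest is the ordering of the finite-horizon and infinite-horizon solutions.

The inequality $f\le Lf$ cannot be avoided, because it is a special case of the theorem. With one action, one observation, zero rewards and a state that never changes, $HV=\gamma V$ and $H_{FIB}V=\gamma LV$. The proof thus reduces all three upper bounds, at all horizons, to this degenerate POMDP.

### 3.5 Extensions of the Argument

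Nothing in this subsection is needed for Theorem 2.

#### 3.5.1 Other Products

The proof does not require the same method at every step. In any sequence of the five updates, applied to a convex function, replacing one update by a later member of the chain cannot lower the result. Kong and Indelman (2026) obtain related bounds for mixtures of open-loop, exact and fully observed steps.

The proof also covers the update that Hauskrecht (2000, Section 4.2.3) associates with a partition $\mathcal S$ of the states. Let

$$(L_{\mathcal S}f)(x)=\sum_{C\in\mathcal S}f(x_C),$$

where $x_C$ agrees with $x$ on $C$ and is zero elsewhere. His update is $ML_{\mathcal S}B$. The argument given for $B$ in Theorem 1 shows that $L_{\mathcal S}$ is isotone, preserves convexity and does not increase distances. By (1), $f\le L_{\mathcal S}f$ for convex $f$.

If $\mathcal S'$ refines $\mathcal S$, then $L_{\mathcal S'}=L_{\mathcal S'}L_{\mathcal S}$, so refinement is again an insertion. The solutions are therefore nondecreasing under refinement, from the exact solution (one block) to the fast informed bound (singletons).

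#### 3.5.2 Conversion to a Finite-State MDP

The product form also gives the companion result on computation (Hauskrecht, 2000, Theorem 8).

**Theorem 3** *For $\gamma<1$, the function $V^*_{FIB}$ is given by an explicit formula in the optimal values of an MDP that has $|S||A||\Theta|$ states, $|A|$ actions and discount factor $\gamma$.*

The reason is that $LB$ consults its argument only at the vectors $e_sP_{a,o}$. The proof is in the Appendix.

### 3.6 Summary and Comparison with Earlier Proofs

Table 1 compares the steps needed to order the solutions.

| Step | Hauskrecht (2000) | This paper |
|---|---|---|
| Ordering the updates | four exchanges of a maximum and a sum, each in its own nested expression | inequality (1), used for $f\le Lf$ and $Uf\le Bf$ |
| Isotonicity and contraction | needed method by method (listed in his Table 1) | inherited from three elementary mappings |
| Class of functions | piecewise linear and convex, which need not contain $V^*$ | convex |
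| Ordering the solutions | a separate comparison theorem, applied to each pair | the same insertion argument and a limit |

Table 1: Ingredients of the two proofs.

The other familiar route is the principle that extra information cannot hurt. The fast informed bound reveals the state with a delay of one step, and QMDP reveals it without delay after the first action (Yu & Bertsekas, 2004; Krale, Koops, Junges, Simão, & Jansen, 2025). To turn this into a proof, one must define each better-informed process and show that its optimal value obeys the corresponding update. That step rests on the sufficiency of beliefs and the dynamic-programming principle. Our comparison of the updates uses neither, and involves no policies or auxiliary processes.

The closest earlier work is that of Yu and Bertsekas (2004). They compare each of their two schemes with the exact value, using concavity of the optimal cost or fictitious information, and they form new bounds by composing updates. For the comparison between the two schemes they refer to an expanded report. We have not consulted that report and claim no priority over it.

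## 4. Conclusions

The exact, fast informed bound, QMDP and MDP updates differ only in where they interpolate, and their sets of interpolation positions are nested. Our contribution is to use this nesting as the proof. The ordering itself is Hauskrecht's, and the use of Jensen's inequality to show that interpolation gives upper bounds goes back at least to Lovejoy (1991).

For a single update taken in isolation, Hauskrecht's three displayed upper-bound inequalities are already very short, and we claim no saving in length there. The simplification is in the complete result. The pairwise derivations, the method-by-method verification of mapping properties and the fixed-point comparison theorem are all replaced by one rule about insertion.

## Appendix A. Theorems and Proofs

### A.1 Conversion to a Finite-State MDP

**Theorem 3** *For $\gamma<1$, the function $V^*_{FIB}$ is given by an explicit formula in the optimal values of an MDP that has $|S||A||\Theta|$ states, $|A|$ actions and discount factor $\gamma$.*

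**Proof** We use the supporting beliefs of Yu and Bertsekas (2004). For $z=(s,a,o)$, write $e_sP_{a,o}=p_zb_z$, where $p_z=P(o|s,a)$ and $b_z$ is a belief, chosen arbitrarily if $p_z=0$. The equation $V^*_{FIB}=MLB\,V^*_{FIB}$ reads

$$V^*_{FIB}(b)=\max_a\Big\{b\rho_a+\gamma\sum_{s,o}b(s)\,p_{(s,a,o)}\,V^*_{FIB}(b_{(s,a,o)})\Big\}. \tag{2}$$

Define an MDP on $S\times A\times\Theta$ as follows. In state $z$, action $a'$ earns $b_z\rho_{a'}$ and leads to $(s',a',o')$ with probability $b_z(s')\,p_{(s',a',o')}$. These probabilities sum to one over $s'$ and $o'$.

At $b=b_z$, Equation 2 says that $z\mapsto V^*_{FIB}(b_z)$ solves the Bellman equation of this MDP. The Bellman equation of a finite discounted MDP has the optimal value function as its only solution (Puterman, 1994). Substituting these optimal values into the right side of (2) gives $V^*_{FIB}$ at every belief. $\square$

The normalization by $p_z$ matters. In Hauskrecht's appendix the transition weights out of $(s,a,o)$ sum to $|\Theta|P(o|s,a)$, and they need this rescaling before they can be read as probabilities.

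## References

Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, *13*, 33–94. arXiv:1106.0234.

Kong, D., & Indelman, V. (2026). Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352.

Krale, M., Koops, W., Junges, S., Simão, T. D., & Jansen, N. (2025). Tighter value-function approximations for POMDPs. In *Proceedings of the 24th International Conference on Autonomous Agents and Multiagent Systems*. arXiv:2502.06523.

Krishnamurthy, V. (2017). POMDP structural results for controlled sensing. arXiv:1701.00179.

Littman, M. L., Cassandra, A. R., & Kaelbling, L. P. (1995). Learning policies for partially observable environments: Scaling up. In *Proceedings of the Twelfth International Conference on Machine Learning*, pp. 362–370.

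Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, *39*, 162–175.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley, New York.

Yu, H., & Bertsekas, D. P. (2004). Discretized approximations for POMDP with average cost. In *Proceedings of the Twentieth Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4154.
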